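# COLUMN INSERTION WITH FORESIGHT FOR THE CONSECUTIVE ONES MATRIX AUGMENTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A column insertion algorithm receives the columns of a $\{0,1\}$-matrix one by one and never changes the relative order of those already placed. Veldhorst showed that no on-line algorithm of this kind keeps the total row span within a constant factor of the optimum. We ask what is possible if the whole matrix is known in advance and every prefix of the input must be stored well. With no restriction on running time, the best worst-case ratio for matrices with at most $n$ columns and at most $z$ ones is $\Theta(\min\{\sqrt z,\ n/\log n\})$. The bound $O(n/\log n)$ is attained in polynomial time. If columns may be reinserted, again with unrestricted running time, every fixed ratio greater than 1 costs $\Theta(n\log n)$ reinsertions in the worst case. A ratio $c\to\infty$ with $c=n^{o(1)}$ costs $(1+o(1))\,n\log n/\log c$ of them.

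**Key words.** consecutive ones property, sparse matrix storage, linear arrangement, incremental approximation, recourse

A sparse matrix can be stored by keeping, for each row, the segment from its first to its last nonzero element. The space required depends on the order of the columns, and finding the best order is NP-hard [3]. Veldhorst [11] studied algorithms that build an order by inserting the columns one at a time, and proved that none of them has a bounded error factor.

Such an algorithm has two handicaps: it does not know the later columns, and it cannot revise its decisions. The proof in [11] uses both, since the last column is chosen after the algorithm has arranged the others. In fact only this column has to depend on the algorithm [11, Corollary 3.4]. This suggests removing the first handicap altogether.

*If all columns are known in advance, how well can they be inserted? That is, does every matrix have one column permutation that is nearly optimal for each of its prefixes?*

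The question arises whenever a matrix with a known pattern is assembled column by column and is used while it grows. To our knowledge it has not been studied. We will see that foresight reduces the worst-case ratio from order $n$ to order $\sqrt n$ for matrices with $O(n)$ ones. For general matrices it gains exactly a factor of order $\log n$. In particular, there is a single matrix that defeats all insertion algorithms.

In § 1 we state the main theorem and review related work. Section 2 contains two algorithms that exploit foresight, and § 3 shows that together they are optimal. In § 4 we determine how many reinsertions are needed for smaller ratios.

## 1. Insertion with foresight.

**1.1. Nested column permutations.** Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. The columns of a $\{0,1\}$-matrix $A$ are numbered $1,\dots,n$ in order of arrival. A row is identified with the set $e\subseteq[n]$ of columns in which it has a one; rows may be repeated. We write $e_k=e\cap[k]$. We assume that there are no zero columns, since these can be kept at the left end at no cost.

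DEFINITION 1.1. Let $\pi$ be a linear order of a set of columns containing $[k]$. The *length* of row $e$ at time $k$ is the number of columns of $[k]$ from the first to the last element of $e_k$ in $\pi$, both included. It is 0 if $e_k=\emptyset$. Put

$$store_k(\pi)=\sum_e(\text{length of } e\text{ at time }k),\qquad opt_k=\min_\pi store_k(\pi),\qquad ones_k=\sum_e|e_k|.$$

In the notation of [11], $opt_k=optstore(A[\ ,1:k])$. Deleting a column does not increase any length, so $opt_k$ is nondecreasing in $k$. At most $ones_k$ rows meet $[k]$, and

$$k\le ones_k\le opt_k\le store_k(\pi)\le n\cdot ones_k. \tag{1}$$

DEFINITION 1.2. The *ratio* of an order $\pi$ of $[n]$ is $\max_k store_k(\pi)/opt_k$. The least ratio of any order is denoted by $nest(A)$.

The outputs of an on-line column insertion algorithm on the prefixes of $A$ are the restrictions of one order [11, Lemma 2.7]. Conversely, any order can be followed by an insertion algorithm designed for $A$. Thus $nest(A)$ is the best guarantee that an insertion algorithm can give on the prefixes of $A$ when it knows $A$.

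THEOREM 1.1. *For $n,z\ge2$, the maximum of $nest(A)$ over all matrices with at most $n$ columns and at most $z$ ones is*

$$\Theta\left(\min\left\{\sqrt z,\ \frac n{\log n}\right\}\right).$$

The proof occupies §§ 2 and 3. For comparison, the trivial ratio $n$ in (1) has the right order when there is no foresight, even for sparse matrices. Give an on-line algorithm the $N\times N$ identity matrix, with $N$ even. For each $i\le N/2$, then add a column with ones in the two rows whose ones it placed at positions $i$ and $i+N/2$. The algorithm stores at least $N^2/4$ elements, whereas the optimum is $2N$.

**1.2. Related problems.** If each row has two ones, the rows are the edges of a graph. Minimizing storage is then the minimum linear arrangement problem: order the vertices so that the total edge length is least.

*Nested solutions.* For the median problem and several other problems there are nested solutions that are within a constant factor of the optimum at every stage [8], [7]. From this literature we take the device of dividing time into phases in which the optimum grows geometrically. The effect of foresight on algorithms that may change their solutions only slowly was recently studied for submodular maximization [1]. There too the loss is a constant factor.

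*Changing arrangements.* In the off-line dynamic arrangement problem [9], [5], a sequence of graphs on a fixed vertex set is given, and one minimizes the sum of edge lengths and swap costs. The benchmark is the best sequence of orders, whereas ours is the static optimum at each time. An on-line problem with swap costs, for unions of cliques or paths, is treated in [4].

We will use two known results.

THEOREM 1.2 (cf. [10]). *Minimum linear arrangement of $n$-vertex graphs with nonnegative edge weights can be approximated within $O(\log n)$ in polynomial time.*

THEOREM 1.3 (cf. [2]). *There is a constant $h$, $0<h\le1$, such that for every $N\ge1$ some graph $H_N$ with $N$ vertices and maximum degree at most 3 has the following property. Every vertex set $S$ is joined to its complement by at least $h\min\{|S|,N-|S|\}$ edges.*

Reference [2] gives cubic graphs for large even $N$. For odd $N$ subdivide one edge, and for small $N$ take a path. This changes only the constant.

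## 2. Two algorithms that use foresight.

**2.1. Matrices with few ones.** The first algorithm combines optimal orders of several prefixes lexicographically. Later prefixes take precedence, but they may separate columns only where few rows are affected. Since it uses optimal orders, we do not claim that it runs in polynomial time.

A *gap* of an order of $[T]$ is the place between two consecutive columns. Its *load* is the number of rows $e$ for which $e_T$ has columns on both sides. The loads sum to at most $store_T$ of that order.

Let $z=ones_n$. The *phase* of column $k$ is $\lfloor\log opt_k\rfloor$; we consider only nonempty phases. Let $T_i$ be the last column of phase $i$, and let $z_i$ be the number of ones in the columns of phase $i$.

ALGORITHM 1.

1. For each phase $i$, take an optimal order $\tau_i$ of $[T_i]$ and cut it at every gap of load at most $z_i/\sqrt z$. Call the resulting intervals *$i$-pieces*, and number them from left to right.
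2. Give each column $v$ a word. Its letters are the numbers of the $i$-pieces containing $v$, with $i$ running from the last phase down to the phase of $v$.
3. Sort the columns lexicographically by their words. A word precedes its proper extensions, and ties are broken arbitrarily.

THEOREM 2.1. *The order $\pi$ returned by Algorithm 1 has ratio at most $1+6\sqrt z$.*

*Proof.* The loads of $\tau_i$ sum to less than $2^{i+1}$, and every gap inside an $i$-piece has load greater than $z_i/\sqrt z$. Hence an $i$-piece has at most

$$1+2^{i+1}\sqrt z/z_i \tag{2}$$

columns. Fix a time $k$ in phase $j$. Consider a row with $e_k\ne\emptyset$, and let $p\le j$ be the phase of $\max e_k$. There are two cases.

*Case* 1. For every phase $i\ge p$, the set $e_k$ lies in one $i$-piece.

The words of its columns agree down to and including the letter for phase $p$. Every column between them in $\pi$ has the same initial letters, and so lies in the same $p$-piece. The length of $e$ is therefore bounded by (2) with $i=p$. At most $z_p$ rows have a given value of $p$. The rows of Case 1 thus contribute at most

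$$ones_k+\sum_{p\le j}2^{p+1}\sqrt z\le(1+4\sqrt z)\,opt_k .$$

*Case* 2. There is a phase $i\ge p$ such that $e_k$ meets two $i$-pieces.

Take the largest such $i$. Let $u$ and $w$ be the first and last columns of $e_k$ in $\pi$. Their words agree before the letter for phase $i$, and that letter is smaller for $u$ than for $w$.

Let $v\le k$ be counted in the length of $e$. Its word lies between those of $u$ and $w$. It therefore has a letter for phase $i$, and this letter lies weakly between theirs. Consequently $e$ contributes to the load of one of the gaps of $\tau_i$ that bound the $i$-piece of $v$. For fixed $v$ and $i$, at most $2z_i/\sqrt z$ rows do so. The rows of Case 2 thus contribute at most

$$k\sum_i 2z_i/\sqrt z=2k\sqrt z\le2\sqrt z\,opt_k .$$

Adding the two contributions proves the theorem. □

**2.2. Arbitrary matrices.** When there are many ones, the optimum can double very often, and we must pass repeatedly from one near-optimal order to another. An abrupt change may make most of the current rows long. We will spread each change over $\Theta(\log n)$ doublings, so that only a fraction $O(1/\log n)$ of the rows suffers at any time. Two lemmas are needed.

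LEMMA 2.2. *For each $k\le n$, an order $\sigma_k$ of $[k]$ with $store_k(\sigma_k)=O(\sqrt n\log n)\,opt_k$ can be found in polynomial time.*

*Proof.* Form a multigraph on $[k]$ by placing a star on $e_k$ for each row with $1\le|e_k|\le\sqrt n$. Let $\ell(\sigma)$ be its total edge length in the order $\sigma$. If such a row has length $a$, its star has total length between $a-1$ and $a\sqrt n$. Every other row has length at most $\sqrt n\,|e_k|$. Hence

$$\ell(\sigma)\le\sqrt n\,store_k(\sigma),\qquad store_k(\sigma)\le\ell(\sigma)+\sqrt n\,ones_k.$$

Now apply Theorem 1.2. □

The next lemma is the vertex-rounding argument of Lenstra, Shmoys and Tardos [6].

LEMMA 2.3. *Let $x(C,g)\ge0$ be rational numbers, where $C$ ranges over a finite set and $g$ over $L$ values. Suppose $\sum_Cx(C,g)\le1$ for every $g$. In polynomial time one can choose a value $g(C)$ for each $C$, and declare at most $L$ of the $C$ exceptional and the others ordinary, so that for every $g$*

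$$\sum_{C\text{ ordinary},\ g(C)=g}x(C,g)\le\frac1L .$$

*Proof.* Consider the polytope defined by

$$y\ge0,\qquad\sum_gy(C,g)=1\ \text{ for all }C,\qquad\sum_Cx(C,g)y(C,g)\le1/L\ \text{ for all }g.$$

It contains the point with all coordinates $1/L$. At a vertex, the number of nonzero coordinates exceeds the number of $C$ by at most $L$. Hence all but at most $L$ of the $C$ have $y(C,g)=1$ for some $g$, which we take as $g(C)$. Declare the remaining $C$ exceptional and give them arbitrary values. □

By (1) we may assume that $n$ is large. Let it be so large that the factor in Lemma 2.2 is at most $n^{0.6}$ and

$$L=\lfloor(\log n)/15\rfloor\ge1.$$

Put $b=\lceil n/L^2\rceil$. The *grade* of column $k$ is $\lfloor\log ones_k\rfloor$. *Window* $I$ consists of the grades $IL,\dots,(I+1)L-1$, and a column belongs to the window of its grade. Let $I^*$ be the window of column $n$. Call $k$ *critical* if $store_k(\sigma_k)\le n^{0.7}ones_k$.

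ALGORITHM 2.

1. For $0\le I\le I^*+1$, let $T(I)$ be the last critical column in windows $0,\dots,I+1$, or 0 if there is none. Cut $\sigma_{T(I)}$ at every $b$th gap, using the offset that splits the fewest sets $e_{T(I)}$. These intervals and the singletons $\{v\}$, $v>T(I)$, form a partition $Q_I$ of $[n]$.
2. For $0\le I\le I^*$, call a nonempty intersection of a class of $Q_I$ and a class of $Q_{I+1}$ an *$I$-cell*. For an $I$-cell $C$ and a grade $g$ in window $I$, let $R(C,g)$ be the number of nonzero rows $e$ such that $\min e$ lies in $C$ and has grade at most $g$. Apply Lemma 2.3, separately for each $I$, to $x(C,g)=R(C,g)/2^{g+1}$.
3. Let $v$ be a column of window $I$, and let $C$ be its $I$-cell. Put $v$ in *zone* $I$ if its grade is at most $g(C)$, and in zone $I+1$ otherwise.
4. The columns of zone $I$ that lie in one class of $Q_I$ form a *bin*. Mark this bin if the class contains an exceptional $I$-cell or an exceptional $(I-1)$-cell.
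5. List the unmarked bins in any order, followed by the marked bins in order of increasing zone. Keep the columns of each bin together.

Lemma 2.3 applies in step 2 because fewer than $2^{g+1}$ rows meet the columns of grade at most $g$.

THEOREM 2.4. *Algorithm 2 runs in polynomial time and returns an order $\pi$ of ratio $O(n/\log n)$.*

*Proof.* There are at most $1+\log ones_n$ windows, so the running time is polynomial by the two lemmas. We record three properties of the construction.

First, a row of length $a$ is split by at most $a$ of the $b$ offsets in step 1. Hence the number of rows for which $e_{T(I)}$ meets two classes of $Q_I$ is at most

$$n^{0.7}\,2^{(I+2)L}/b. \tag{3}$$

Second, a bin has at most $b$ columns, and a zone has at most $2L$ marked bins.

Third, for every column $v$ of an $I$-cell $C$,

$$\text{zone}(v)\le I\quad\text{if and only if}\quad\text{grade}(v)\le g(C). \tag{4}$$

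For $v$ in window $I$ this is step 3. For earlier windows both sides are true, and for later windows both are false.

If $k$ is not critical, then $opt_k\ge n^{0.1}ones_k$. By (1), every order then satisfies $store_k\le n^{0.9}opt_k$. So let $k$ be critical, of grade $j$ and in window $J$. We divide the rows that meet $[k]$ into three cases. Negative indices are to be ignored.

*Case* 1. The set $e_k$ has a column of grade at most $j-L$.

There are at most $2^{j-L+1}\le2^{1-L}ones_k$ such rows, each of length at most $n$.

*Case* 2. The set $e_k$ meets two classes of one of $Q_{J-1},Q_J,Q_{J+1}$.

Since $k$ is critical, $k\le T(I)$ for $I\ge J-1$. Also $2^{JL}\le ones_k$ and $2^{3L}\le n^{0.2}$. By (3) there are at most $3n^{0.9}ones_k/b$ such rows, each of length at most $n$.

*Case* 3. Neither of the preceding cases holds.

The columns of $e_k$ lie in windows $J-1$ and $J$, and hence in zones $J-1,J,J+1$. For each $I\in\{J-1,J\}$, the set $e_k$ lies in a single $I$-cell $C_I$. Say that $e$ *straddles* $I$ if $e_k$ has a column of zone at most $I$ and a column of zone greater than $I$.

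(a) If $e$ straddles no $I$, then $e_k$ lies in one bin, and its length is at most $b$.

(b) Suppose that $e$ straddles some $I$ for which $C_I$ is ordinary. By (4), $\text{grade}(\min e)\le g(C_I)<j$, so $e$ is counted in $R(C_I,g(C_I))$. By Lemma 2.3, the number of such rows is at most

$$\sum_{g<j}2^{g+1}/L\le2\,ones_k/L.$$

Each has length at most $n$.

(c) Otherwise $e$ straddles at least one $I$, and $C_I$ is exceptional whenever it does. Each column of $e_k$ has zone $I$ or $I+1$ for some straddled $I$, and therefore lies in a marked bin. The marked bins of three consecutive zones are consecutive in $\pi$. Hence the length of $e$ is at most $6Lb$.

Together the three cases give

$$store_k(\pi)\le\left(2^{1-L}n+3n^{0.9}L^2+\frac{2n}L+6Lb\right)ones_k=O\left(\frac n{\log n}\right)opt_k .\qquad\square$$

## 3. A matching negative result.

In this section and the next, the matrices that we construct have two ones per row, and we describe them as graphs. Every arrangement of an expander has long edges. We will subdivide an expander and repeat its edges so that each edge is expensive to stretch at some moment. No single order can then serve all moments.

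DEFINITION 3.1. A *$b$-enlargement* of $H_N$ is a graph obtained as follows. Each vertex $u$ is replaced by a path with $b$ vertices, called block $u$. Each edge $uv$ is replaced by a path, with new inner vertices, from a vertex of block $u$ to a vertex of block $v$. The latter paths are called *connectors*.

The following lemma adapts the usual method of bounding the cost of an arrangement by summing over its cuts.

LEMMA 3.1. *Let $G$ be a $b$-enlargement of $H_N$, and let $U$ be the union of its blocks. Let $p$ be an integer-valued function on the vertices of $G$, and let $\mu$ be an integer median of $p$ on $U$. Then*

$$\sum_{xy\in E(G)}|p(x)-p(y)|\ \ge\ \frac h{4b}\sum_{x\in U}|p(x)-\mu| .$$

*Proof.* For each integer $i$ put

$$S_i=\{x:p(x)\le i\},\qquad y_i=\min\{|U\cap S_i|,\ |U\setminus S_i|\}/b.$$

The left side of the inequality is the sum over $i$ of the number of edges leaving $S_i$. Moreover $\sum_{x\in U}|p(x)-\mu|=b\sum_iy_i$. It suffices to show that at least $hy_i/4$ edges leave $S_i$.

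Suppose that $S_i$ splits $a$ blocks. Each of them contains an edge leaving $S_i$. At least $y_i-a$ blocks lie wholly inside $S_i$, and at least $y_i-a$ lie wholly outside. By Theorem 1.3, at least $h(y_i-a)$ connectors join an inside block to a block that is not inside. At most $3a$ of these end in split blocks, and each of the others contains an edge leaving $S_i$. The number of edges leaving $S_i$ is therefore at least

$$a+\max\{0,\ hy_i-4a\}\ge hy_i/4.\qquad\square$$

THEOREM 3.2. *Let $N=2^q$ with $q\ge2$. There is a matrix $A$ with two ones per row, at most $4N\log N$ columns and at most $14N^2$ ones such that $nest(A)\ge hN/2000$.*

*Proof.* Take a $q$-enlargement $G$ of $H_N$ in which every connector has the form

$$x_0,\ x_1,\ \dots,\ x_{q-1},\ x_q=y_q,\ y_{q-1},\ \dots,\ y_1,\ y_0 .$$

Vertices and edges of blocks have *level* 0. For $1\le j\le q$, the vertices $x_j,y_j$ and the edges $x_{j-1}x_j$, $y_{j-1}y_j$ have level $j$. There are fewer than $Nq$ edges of level 0, and at most $3N$ of each other level.

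The columns of $A$ are the vertices of $G$, in order of increasing level. Each edge of level $j$ gives $2^j$ identical rows. Thus $A$ has at most $4Nq$ columns and at most $Nq+3N2^{q+1}\le7N^2$ rows. Let $t_j$ be the number of columns of level at most $j$.

*Claim.*

$$opt_{t_j}\le26N(q+2^j)\quad(0\le j<q),\qquad opt_{t_q}\le38N^2q. \tag{5}$$

*Proof of Claim.* Let $j<q$. At time $t_j$ no connector is complete, so each component consists of a block and at most three paths with $j$ further vertices each. Keep each component together. Within it, list the block in path order and then these paths, one after another, each in order of level.

Rows of level 0 have length 2. The at most $6N$ rows of level 1 have length at most $4q$. There are at most $3N2^{j+2}$ rows of levels $2,\dots,j+1$, each of length at most 2. The other rows have length 0. The total is at most $26Nq+24N2^j$.

At time $t_q$, list the blocks and then the interiors of the connectors, each in path order. Rows of level 1 have length at most $4Nq$, and all other rows have length 2. The total is at most $24N^2q+14N^2$. This proves the claim.

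Now let $\pi$ be any order, and let $\rho$ be its ratio. Let $p(x)$ be the number of level 0 columns that equal or precede $x$ in $\pi$. Let $W_j$ be the sum of $|p(x)-p(y)|$ over the edges $xy$ of level $j$.

At time $t_j$, both ends of such an edge are present, and so are all columns of level 0. Each of its $2^j$ rows therefore has length at least $|p(x)-p(y)|$. Hence $2^jW_j\le\rho\,opt_{t_j}$, and (5) gives

$$\sum_{j=0}^qW_j\le\rho\left(\sum_{j<q}26N(q2^{-j}+1)+38Nq\right)\le116\,\rho Nq. \tag{6}$$

On the blocks, $p$ takes each of the values $1,\dots,Nq$ once. By Lemma 3.1,

$$\sum_{j=0}^qW_j\ge\frac h{4q}\cdot\frac{(Nq)^2}4=\frac{hN^2q}{16}. \tag{7}$$

Comparing (6) and (7) yields $\rho\ge hN/1856$. □

*Proof of Theorem* 1.1. The upper bound follows from Theorems 2.1 and 2.4. For the lower bound, take the largest power of two $N\ge4$ with $4N\log N\le n$ and $14N^2\le z$. Then $N=\Omega(\min\{\sqrt z,n/\log n\})$, and Theorem 3.2 applies. If no such $N$ exists, the minimum is bounded by a constant and $nest(A)\ge1$ suffices. □

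If $\pi$ is random, we may take expectations of the $W_j$ in (6) and (7). This gives the following quantitative strengthening of [11, Theorem 3.2].

COROLLARY 3.3. *For every $n\ge2$ there is one matrix with at most $n$ columns such that every column insertion algorithm has expected ratio $\Omega(n/\log n)$ on some prefix of it. This holds even if the algorithm is randomized and knows the matrix in advance.*

## 4. Extension to algorithms that move columns.

We now allow a column to be removed and inserted elsewhere. This is the operation of the mix1 algorithms in [11, § 4.2]. The results there limit the number of moves in each step of an on-line algorithm. We retain foresight and count moves over the whole input.

DEFINITION 4.1. A *schedule* for $A$ consists of orders $\pi_k$ of $[k]$, $1\le k\le n$, and sets $M_k\subseteq[k-1]$, $2\le k\le n$, such that $\pi_{k-1}$ and $\pi_k$ agree on $[k-1]\setminus M_k$. The columns of $M_k$ are *moved* at step $k$, and the number of moves is $\sum_k|M_k|$. The *ratio* of the schedule is $\max_k store_k(\pi_k)/opt_k$.

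**4.1. A bounded number of moves per column.** A column can be left behind once the optimum is much larger than it was when the column arrived. As in Algorithm 1, we use optimal orders of prefixes.

PROPOSITION 4.1. *Let $\gamma>1$, and let $r\ge0$ be an integer. Every matrix with at most $n$ columns, $n\ge2$, has a schedule of ratio at most $\gamma+n\gamma^{-r}$ that moves each column at most $r$ times. In particular, $r$ moves per column suffice for ratio $2n^{1/(r+1)}$.*

*Proof.* Let the phase of column $k$ now be $\lfloor\log_\gamma opt_k\rfloor$. Let $\tau_j$ be an optimal order for the prefix that ends with the last column of phase $j$. During phase $j$, call a column *active* if its phase is at least $j-r$. List the inactive columns first, in their previous relative order. Follow them by the active columns that have arrived, in the order $\tau_j$.

Moves are needed only at the start of a phase, and only for active columns. A column of phase $i$ is thus moved only at the starts of phases $i+1,\dots,i+r$.

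Let $k$ be in phase $j$. The rows for which $e_k$ contains only active columns have total length less than $\gamma^{j+1}\le\gamma\,opt_k$. The inactive columns form a prefix whose optimum is less than $\gamma^{j-r}$. By (1), at most $\gamma^{-r}opt_k$ rows meet them, and each has length at most $n$. This gives the first assertion. For the second, take $\gamma=n^{1/(r+1)}$. □

**4.2. The moves are necessary.** The next theorem matches Proposition 4.1, up to a constant factor in the ratio and a factor $1-\varepsilon$ in the number of moves. It does so with very sparse matrices. The construction forces a long path to be sorted by the successive digits of its vertex numbers.

THEOREM 4.2. *For every $\varepsilon$ with $0<\varepsilon<1$ there is a $\kappa>0$ with the following property. For all integers $n\ge2$ and $r\ge1$ there is a matrix with at most $n$ columns, two ones per row and at most five ones per column, for which every schedule of ratio at most $\kappa n^{1/(r+1)}$ makes at least $(1-\varepsilon)rn$ moves.*

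*Proof.* Put

$$K=\lceil76/\varepsilon\rceil,\qquad\kappa=\frac h{224K^3},\qquad B=\left\lfloor(n/K^2)^{1/(r+1)}\right\rfloor .$$

If $B<2$, then $\kappa n^{1/(r+1)}<2K\kappa<1$, and no schedule has the stated ratio. Assume $B\ge2$. Then $n^{1/(r+1)}\le2KB$.

Let $N$ be the largest multiple of $KB^{r+1}$ with $N\le n-3B^{r+1}$. Since $B^{r+1}\le n/K^2$, we have $N\ge(1-2/K)n$.

The first $N$ columns are the vertices of a path, and we call them *base columns*. For $0\le j\le r$, divide this path into $B^{j+1}$ consecutive *$j$-blocks* of $b_j=N/B^{j+1}$ columns each. Colour the $j$-blocks cyclically with $0,\dots,B-1$. The *$j$-colour* of a base column is the colour of its $j$-block. Each $j$-colour has $B^j$ blocks and $N/B$ columns. For $j\ge1$, every $(j-1)$-block contains one $j$-block of each colour. Hence

$$\text{each pair of a }(j-1)\text{-colour and a }j\text{-colour occurs on }N/B^2\text{ columns.} \tag{8}$$

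For $j=r,r-1,\dots,1$, choose in each $j$-block a *port*, that is, a column not yet chosen. This is possible because at most $2b_j/b_r<b_j$ columns of the block have already been chosen.

The remaining columns arrive in stages $j=1,\dots,r$. In stage $j$, for each $j$-colour, identify its blocks with the vertices of $H_{B^j}$. For every edge of this graph, add a new column adjacent to the ports of the two blocks.

Each edge of the resulting graph gives one row, and all degrees are at most five. Stage $j$ adds at most $\frac32B^{j+1}$ columns and $3B^{j+1}$ rows. The total number of columns is at most $N+3B^{r+1}\le\min\{n,2N\}$. Let $t_0=N$, and let $t_j$ be the time at which stage $j$ ends.

*Claim* 1. For $0\le j\le r$, we have $opt_{t_j}\le28NB^j$.

*Proof of Claim* 1. For each $j$-colour in turn, list its base columns in path order, followed by its columns of stage $j$. Each such group has at most $2N/B$ columns. Put the columns of stages $1,\dots,j-1$ at the end. The rows are bounded as follows.

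| Rows | Number, at most | Length, at most |
|---|---|---|
| path edges inside $j$-blocks | $N$ | $2$ |
| path edges from colour $a$ to $a+1$ | $B^{j+1}$ | $4N/B$ |
| path edges from colour $B-1$ to $0$ | $B^j$ | $2N$ |
| stages before $j$ | $6B^j$ | $2N$ |
| stage $j$ | $3B^{j+1}$ | $2N/B$ |
| stages after $j$ | $N$ | $1$ |

The total is at most $3N+24NB^j$, which proves Claim 1.

Fix a schedule of ratio $\rho\le\kappa n^{1/(r+1)}\le2K\kappa B$. Let $p_j(x)$ be the number of base columns that equal or precede $x$ in $\pi_{t_j}$. For each $j$-colour, choose an integer median of $p_j$ on its base columns. Call a base column $x$ *$j$-distant* if $p_j(x)$ differs from the median of its $j$-colour by more than $N/K$.

*Claim* 2. For $0\le j\le r$, at most $N/K$ base columns are $j$-distant.

*Proof of Claim* 2. The blocks of one $j$-colour, with their columns of stage $j$, form a $b_j$-enlargement of $H_{B^j}$. For $j=0$ this is a single block. These $B$ graphs are disjoint, and all are present at time $t_j$. Apply Lemma 3.1 to each of them. By Claim 1, the deviations of the base columns from their medians sum to at most

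$$\frac{4b_j}h\cdot28\rho NB^j=\frac{112\rho N^2}{hB}\le\frac{N^2}{K^2}.$$

Claim 2 follows.

*Claim* 3. For $1\le j\le r$, at most $74N/K$ base columns remain unmoved during steps $t_{j-1}+1,\dots,t_j$.

*Proof of Claim* 3. Divide $[N]$ into $K$ intervals of equal size. For $i\in\{j-1,j\}$, call an $i$-colour *near* such an interval $R$ if its median is within $N/K$ of $R$.

A base column of a near colour is either $i$-distant or has its value of $p_i$ within $2N/K$ of $R$. There are at most $5N/K$ such values, and $p_i$ is injective on the base columns. By Claim 2, the near colours have at most $6N/K$ base columns in all. Thus at most $6B/K$ of the $i$-colours are near $R$.

Now fix two intervals $R,R'$. Consider the base columns $x$ with $p_{j-1}(x)\in R$ and $p_j(x)\in R'$ that are neither $(j-1)$-distant nor $j$-distant. Their $(j-1)$-colours are near $R$ and their $j$-colours are near $R'$. By (8), their number is at most

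$$(6B/K)^2\cdot N/B^2=36N/K^2.$$

The unmoved columns have the same relative order at times $t_{j-1}$ and $t_j$. Along this order, the indices of both $R$ and $R'$ are nondecreasing, so at most $2K-1$ pairs $(R,R')$ occur. Including the distant columns, we find at most $72N/K+2N/K$ unmoved base columns. This proves Claim 3.

Summing over the $r$ stages, the number of moves is at least

$$r(1-74/K)N\ge(1-76/K)rn\ge(1-\varepsilon)rn.\qquad\square$$

The matrices of Theorem 3.2 have many repeated rows. Taking $r=1$ and $\varepsilon=\frac12$ in Theorem 4.2, and using Theorem 2.1, shows that the square-root bound is also attained with bounded row and column sums.

COROLLARY 4.3. *The maximum of $nest(A)$ over matrices with at most $n$ columns, two ones per row and at most five ones per column is $\Theta(\sqrt n)$.*

COROLLARY 4.4. *Let $moves(n,c)$ be the least number such that every matrix with at most $n$ columns has a schedule of ratio at most $c$ with at most that many moves.*

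(i) *For every fixed $c>1$, $moves(n,c)=\Theta(n\log n)$ as $n\to\infty$.*

(ii) *If $c\to\infty$ and $\log c=o(\log n)$, then*

$$moves(n,c)=(1+o(1))\,\frac{n\log n}{\log c}.$$

*Proof.* For the upper bound in (i), use Proposition 4.1 with $\gamma=(1+c)/2$ and a suitable $r=O(\log n)$. For that in (ii), use its second assertion with $r+1=\lceil\log n/\log(c/2)\rceil$.

For both lower bounds, fix $\varepsilon$ and apply Theorem 4.2 with $r+1=\lfloor\log n/\log(c/\kappa)\rfloor$. For large $n$ we have $r\ge1$ and $c\le\kappa n^{1/(r+1)}$, so

$$moves(n,c)\ge(1-\varepsilon)\,n\left(\frac{\log n}{\log(c/\kappa)}-2\right).$$

This gives (i). Since $\varepsilon$ is arbitrary, it also gives (ii). □

*Remark.* In the proofs of Theorems 3.2 and 4.2, each row is charged at most the distance between its two columns. Also, the minimum linear arrangement of the graph induced on $[k]$ costs at most $opt_k$. Both lower bounds therefore hold for minimum linear arrangement under vertex insertions: the first for graphs with parallel edges, the second for simple graphs of maximum degree five.
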